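\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title[Exact bounds on the inverse Mills ratio: a short proof]
{A short proof of the exact bounds on the inverse Mills ratio in the right half-plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Inverse Mills ratio, complementary error function, power series,
maximum modulus principle, best constants}
\subjclass[2020]{Primary 30A10, 33B20; secondary 26A48, 60E15}

\begin{abstract}
Let $R$ be the standard normal density divided by its tail function.
Pinelis found the exact upper and lower bounds on $|R(z)/(z+\sqrt{2/\pi})|$
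for $\Re z\ge0$. A short self-contained proof of his theorem is given,
including the equality cases and the numerical constants. The key point is that
the monotonicity pattern on the imaginary axis is governed by a power series
whose constant term is positive and whose other coefficients are all negative.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction, summary, and discussion}\label{intro}

For $z\in\C$, let
\[
 \varphi(z):=\frac{e^{-z^2/2}}{\sqrt{2\pi}}
 \quad\text{and}\quad
 \Psi(z):=\int_0^\infty\varphi(z+u)\dd u .
\]
These are the entire extensions of the standard normal density and tail function;
in particular, $\Psi'=-\varphi$ and $\Psi(0)=1/2$. We study the inverse Mills
ratio $R:=\varphi/\Psi$ on the half-plane $H_+:=\{z\in\C\colon\Re z\ge0\}$,
in the normalized form
\[
 S(z):=\frac{R(z)}{z+\sqrt{2/\pi}} .
\]
The purpose of this note is to simplify the proof of the following result.

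\begin{theorem}[Pinelis {\cite[Theorem~1.1]{pinelis}}]\label{th}\
\begin{enumerate}[(I)]
\item $\Psi(z)\ne0$ for all $z\in H_+$. Hence $S$ is defined on $H_+$ and
holomorphic in its interior.
\item The function $y\mapsto|S(iy)|$ has exactly one minimizer $y_*$ in
$(0,\infty)$. Moreover, $y_*=1.6267\ldots$ and
\begin{equation}\label{eq:bounds}
 0.686\ldots=|S(iy_*)|<|S(z)|<1
 \quad\text{for } z\in H_+\setminus\{0,iy_*,-iy_*\}.
\end{equation}
\item Neither bound can be improved: the lower one is attained at $\pm iy_*$,
while
\begin{equation}\label{eq:lim}
 S(0)=1=\lim_{H_+\ni z\to\infty}S(z).
\end{equation}
\end{enumerate}
\end{theorem}

The proof uses the numbers
\begin{equation}\label{eq:a}
 g_n:=\int_0^1\frac{4s^{2n}}{1+s^2}\dd s\quad(n\ge0),\qquad
 a_0:=1,\qquad a_n:=ng_{n-1}+\frac{g_n}{\pi}\quad(n\ge1)
\end{equation}
and the average of the $a_n$ with Poisson weights,
\begin{equation}\label{eq:h}
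 h(t):=e^{-t}\sum_{n=0}^\infty a_n\frac{t^n}{n!}\qquad(t\ge0).
\end{equation}
The maximum modulus principle reduces Theorem~\ref{th} to

\begin{lemma}\label{lem}\
\begin{enumerate}[(i)]
\item $\Psi$ does not vanish on $H_+$, and \eqref{eq:lim} is true.
\item $|S(iy)|^{-2}=h(y^2/2)$ for all real $y$.
\item $h(t)>1$ for all $t>0$. For some $t_*>0$, the function $h$ is strictly
increasing on $[0,t_*]$ and strictly decreasing on $[t_*,\infty)$.
\item $\sqrt{2t_*}=1.6267\ldots$ and $h(t_*)^{-1/2}=0.686\ldots$.
\end{enumerate}
\end{lemma}

The lemma and the reduction are proved in Section~\ref{proofs}.

The main point is that $a_0<a_1>a_2>a_3>\cdots$, which one substitution in
\eqref{eq:a} makes evident. It follows that $e^th'(t)$ is decreasing, so that
$h'$ can change sign only once. In \cite{pinelis}, the monotonicity pattern on the
imaginary axis is obtained from two rounds of the l'Hospital-type rules of
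\cite{pin06}, an analysis of a ratio of two polynomials of degree $6$, and
numerical sign checks. None of these is needed here: numerical work enters only
in part~(iv), to identify the digits of the constants. Also, two integrations by
parts take the place of the stationary-phase contour and the case-by-case
asymptotic estimates of \cite{pinelis}.

Parts of Theorem~\ref{th} predate \cite{pinelis}. Since
$\Psi(z)=\frac12\operatorname{erfc}(z/\sqrt2)$, the absence of zeros goes back at
least to Strand \cite{strand}, and the limit in \eqref{eq:lim} is the leading term
of a classical expansion \cite[7.1.23]{AS}. Alazah, Chandler-Wilde, and La~Porte
\cite[Appendix, Theorem~6]{ACL} proved a lower bound on $|\operatorname{erfc}|$
equivalent to the inequality $|S|\le1$ on $H_+$. The reduction to the imaginary
axis is used in both \cite{ACL} and \cite{pinelis}. As I recall it, the estimate
on the axis in \cite{ACL} also uses Maclaurin coefficients, and no novelty is
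claimed for approaching the upper bound in that way.

Two further ingredients are known. Identity \eqref{eq:square} below is the
imaginary-argument form of the formula \cite[7.4.12]{AS}, familiar from a standard
evaluation of the Gaussian integral. The principle that a quotient of power series
inherits monotonicity from the quotients of the coefficients is due to Biernacki
and Krzy\.z \cite{BK}; see \cite{YCW,MT} for versions that allow changes of
direction. The contribution of this note is to combine the two through
\eqref{eq:a}--\eqref{eq:h}, so that one series gives both bounds, the uniqueness
of $y_*$, and the constants. The proofs below do not assume any of the results
just cited.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma~\ref{lem}]\

\textbf{(i)} Let $z\in H_+$ and
$r(z):=\Psi(z)/\varphi(z)=\int_0^\infty e^{-zu}e^{-u^2/2}\dd u$.
The function $p(u):=ue^{-u^2/2}$ is a probability density on $[0,\infty)$ with
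$p(0)=0$. Integrating by parts, and then once more, we get
\[
 zr(z)=\int_0^\infty(1-e^{-zu})\,p(u)\dd u
 \quad\text{and}\quad
 z\big(1-zr(z)\big)=\int_0^\infty e^{-zu}p'(u)\dd u .
\]
If $z\ne0$, the first integrand has positive real part for almost all $u$, so
that $\Psi(z)\ne0$. Also, $\Psi(0)=1/2$, which gives $S(0)=1$. The second
integral is at most $\int_0^\infty|p'(u)|\dd u<\infty$ in modulus. Hence
$zr(z)\to1$, and therefore $S(z)\to1$, as $H_+\ni z\to\infty$.

\medskip
\textbf{(ii)} Let $t:=y^2/2$ and $E(y):=\int_0^ye^{v^2/2}\dd v$. Then
$\Psi(iy)=\frac12-iE(y)/\sqrt{2\pi}$, and
\begin{equation}\label{eq:square}
 2\pi|\Psi(iy)|^2=\frac\pi2+E(y)^2=2\int_0^1\frac{e^{y^2(1+s^2)/2}}{1+s^2}\dd s .
\end{equation}
Indeed, the last two expressions both equal $\pi/2$ at $y=0$, and both have the
derivative $2e^{y^2/2}E(y)$. Since $2\pi|\varphi(iy)|^2=e^{2t}$ and
$|iy+\sqrt{2/\pi}|^2=2(t+1/\pi)$, it follows that
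\[
 |S(iy)|^{-2}
 =e^{-t}\Big(t+\frac1\pi\Big)\int_0^1\frac{4e^{ts^2}}{1+s^2}\dd s
 =e^{-t}\Big(t+\frac1\pi\Big)\sum_{n=0}^\infty g_n\frac{t^n}{n!}
 =h(t).
\]
The last step uses \eqref{eq:a} and $g_0=\pi$.

\medskip
\textbf{(iii)} For $n\ge1$, the substitution $u=s^{2n}$ gives
\[
 ng_{n-1}=\int_0^1w\big(u^{1/(2n)}\big)\dd u,
 \quad\text{where}\quad w(s):=\frac2{s+s^3}.
\]
On $(0,1]$, the function $w$ strictly decreases to $w(1)=1$, while $u^{1/(2n)}$
strictly increases in $n$ for each $u\in(0,1)$. So $ng_{n-1}$ exceeds $1$ and
strictly decreases in $n$. As $g_n$ is positive and decreasing, we have
\begin{equation}\label{eq:mono}
 a_n>a_{n+1}>1=a_0\quad\text{for all }n\ge1 .
\end{equation}
Thus $h(t)>1$ for $t>0$, by \eqref{eq:h}. Moreover, in the series
\[
 K(t):=e^th'(t)=\sum_{n=0}^\infty(a_{n+1}-a_n)\frac{t^n}{n!}
\]
the constant term is positive and all the other coefficients are negative.
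Hence $K$ strictly decreases on $[0,\infty)$ from $K(0)>0$ to $-\infty$, and its
unique zero is the required point $t_*$.

\medskip
\textbf{(iv)} From $g_0=\pi$ and $g_n+g_{n+1}=4/(2n+1)$ one gets the following
values, rounded to six decimals:
\[
\begin{array}{llll}
 a_1\approx3.414832, & a_2\approx1.867988, & a_3\approx1.528252, & a_4\approx1.378713,\\
 a_5\approx1.294827, & a_6\approx1.241234, & a_7\approx1.204072, & a_8\approx1.176803.
\end{array}
\]
Let $t_1:=1.3231$ and $t_2:=1.32323$, and let $P(t)$ be the sum of the terms of
$K(t)$ with $n\le7$. For $0<t\le t_2$, the factor $t^n/n!$ decreases in $n\ge8$.
So, by \eqref{eq:mono} and telescoping,
\[
 0<P(t)-K(t)\le(a_8-1)\,t^8/8!<5\cdot10^{-5}.
\]
For the same $t$, rounding the $a_n$ changes $P(t)$ by at most
$10^{-6}e^t<4\cdot10^{-6}$. The listed values thus give $P(t_1)\approx0.000268$
and $P(t_2)\approx-0.000014$, each with error less than $5\cdot10^{-6}$. Therefore
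\[
 K(t_2)<0<K(t_1)<0.0003,
\]
and $t_1<t_*<t_2$. Since $1.6267^2<2t_1$ and $2t_2<1.6268^2$, the first claim
follows.

Next, $h(t_1)=1+e^{-t_1}\sum_{n\ge1}(a_n-1)t_1^n/n!$, where
$e^{-t_1}=0.266308\ldots$. The first eight terms of the sum add up to
$4.2191\ldots$. By \eqref{eq:mono}, the others are positive and contribute less
than $(a_8-1)t_1^9/9!<10^{-5}$ to $h(t_1)$. Finally, $0\le h'\le K(t_1)$ on
$[t_1,t_*]$, so that $0\le h(t_*)-h(t_1)\le(t_2-t_1)K(t_1)<10^{-7}$. Altogether,
\[
 0.687^{-2}<2.123<h(t_*)<2.124<0.686^{-2},
\]
which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th}]
Part~(I) and \eqref{eq:lim} are given by Lemma~\ref{lem}(i). Put
$y_*:=\sqrt{2t_*}$ and $m:=h(t_*)^{-1/2}$. By parts (ii) and (iii) of the lemma,
\[
 m\le|S(iy)|\le1\quad\text{for all }y\in\R,
\]
with equality on the left exactly for $y=\pm y_*$ and on the right exactly for
$y=0$. Part~(iv) gives the digits of $y_*$ and $m$.

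It remains to prove \eqref{eq:bounds} for $\Re z>0$. Set $S(\infty):=1$. By
Lemma~\ref{lem}(i), and because $\varphi$ has no zeros, both $S$ and $1/S$ are
continuous on the compact subset $H_+\cup\{\infty\}$ of the Riemann sphere. They
are holomorphic in its interior, and they are nonconstant since $m<1$. On its
boundary $i\R\cup\{\infty\}$ we have $|S|\le1$ and $|1/S|\le1/m$. By the maximum
modulus principle, both inequalities hold strictly at every interior point.
\end{proof}

\end{document}
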